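# Persuading a CVaR Receiver Is Classical Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen (2026) proved that an optimal signaling scheme for a receiver who ranks actions by Conditional Value-at-Risk (CVaR) can be computed by a linear program of polynomial size. We give a shorter proof with the same size bounds. A CVaR receiver behaves exactly like an expected-utility receiver who chooses an action together with one of its possible payoffs. The required program is then the ordinary obedience LP for that receiver, so no new revelation principle is needed. The argument also covers listed polyhedral preferences and enforces any prescribed incentive margin in polynomial time.

## 1 Introduction

In Bayesian persuasion, a sender commits to a disclosure policy in order to influence a receiver's decision (Kamenica and Gentzkow, 2011). If the receiver maximizes expected utility, the sender may as well tell her what to do. Her willingness to obey is a system of linear inequalities, and the best policy solves a linear program.

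A receiver who uses CVaR judges an action by its average payoff over the worst fraction of outcomes. This criterion is nonlinear in her belief, and recommending only an action can cost the sender value. The main theorem of Chen (2026) is that the problem nevertheless has an exact LP of polynomial size.

**Our contributions.** We prove that theorem by reducing it to the classical model. CVaR is defined as an expectation maximized over a threshold. We count the threshold as part of the receiver's decision, which makes her an expected-utility maximizer.

Chen's proof has three stages:

1. It derives a facet representation of CVaR by ordering the payoffs and treating three ranges of thresholds.
2. It builds incentive polytopes in the belief simplex and proves an active-facet revelation principle for them.
3. It matches an LP to these polytopes.

Here the only step that concerns CVaR is Lemma 1, where one inequality replaces the case analysis. The other two stages give way to the textbook LP, whose short verification we include. The resulting program is Chen's, and that proof is already elementary. The gain is that the facet geometry and the separate revelation principle can be dropped.

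### 1.1 Related Work

The closest work is Chen (2026), which contains the only earlier proof that we know. The theorem and its LP come from that paper, as does the use of payoff values as thresholds to label signals. Anunrojwong, Iyer and Lingenbrink (2024) develop persuasion for general nonlinear receivers and explain why action recommendations fail. For expected utility, the direct-recommendation argument is in Kamenica and Gentzkow (2011), and the LP is displayed in Dughmi and Xu (2016, Section 2).

The device behind our reduction is well known elsewhere. Rockafellar and Uryasev (2000, 2002) introduced joint optimization over a decision and a CVaR threshold. Bäuerle and Ott (2011) use the threshold to reduce CVaR control to an ordinary Markov decision process, and Embrechts et al. (2021) study CVaR as a Bayes risk. The view of a nonlinear preference as expected utility with an unobserved decision appears in Machina (1984) and Ergin and Sarver (2015).

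Within persuasion, Dworczak and Kolotilin (2024) note that any belief-based objective can be generated by an expected-utility receiver whose actions are all possible beliefs. An LP requires a small finite action set, which the thresholds supply.

## 2 The CVaR Persuasion Model

### 2.1 States, Actions, and Signals

There is a set $\Omega$ of $m$ states, a full-support prior $\mu_0$, and a set $\mathcal A$ of $n$ actions. The receiver's payoff is $u(\omega,a)$ and the sender's is $v(\omega,a)$. All data are rational and given explicitly.

A *scheme* consists of a finite set of signals, probabilities $\pi(s\mid\omega)$, and a recommended action $a_s$ for each signal. We discard signals of probability zero and write $\mu_s$ for the posterior after $s$. The *value* of the scheme is $\mathbb E[v(\omega,a_s)]$.

### 2.2 Risk Preferences

Fix a rational risk level $r\in(0,1)$. At belief $\mu$, the receiver evaluates action $a$ by its CVaR,

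$$
\rho(\mu,a)=\sup_{b\in\mathbb R}\ \mathbb E_{\omega\sim\mu}[w(\omega,a,b)],
\qquad
w(\omega,a,b):=b-\frac1r\bigl(b-u(\omega,a)\bigr)^+ .
\tag{1}
$$

This is the definition used by Chen. An action is a *best response* at $\mu$ if it maximizes $\rho(\mu,\cdot)$. A scheme is *incentive compatible* (IC) if each $a_s$ is a best response at $\mu_s$. The sender maximizes value over IC schemes, so ties are resolved in the sender's favor.

## 3 Tractability by Reduction to Expected Utility

### 3.1 The Threshold as Part of the Decision

Let

$$
\mathcal L_a=\{u(\omega,a):\omega\in\Omega\},
\qquad
T=\{(a,b):a\in\mathcal A,\ b\in\mathcal L_a\},
\qquad
L=|T|\le nm .
$$

Chen's construction has one facet for each distinct payoff of each action, so $L$ is the same number as in that paper. For $t=(a,b)\in T$, write $w(\omega,t)=w(\omega,a,b)$ and $v(\omega,t)=v(\omega,a)$.

**Lemma 1 (Expected-utility form of CVaR).** *An action $a$ is a best response at $\mu$ if and only if some pair $(a,b)\in T$ maximizes $\mathbb E_\mu[w(\omega,t)]$ over $t\in T$.*

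*Proof.* The points of $\mathcal L_a$ cut the real line into closed segments and two closed half-lines, and $b\mapsto\mathbb E_\mu[w(\omega,a,b)]$ is affine on each. This function is bounded above, because $1/r\ge1$ gives

$$
w(\omega,a,b)\le b-\bigl(b-u(\omega,a)\bigr)^+\le u(\omega,a).
$$

An affine function that is bounded above on a closed segment or half-line is largest at an endpoint. Hence $\rho(\mu,a)=\max_{b\in\mathcal L_a}\mathbb E_\mu[w(\omega,a,b)]$, and maximizing over $a$ gives the claim. ∎

### 3.2 The Obedience LP and Exact Optimization

By Lemma 1, the sender faces an expected-utility receiver with action set $T$ and utility $w$. The classical program for this receiver is

$$
\begin{aligned}
\max_{q\ge0}\quad
&\sum_{\omega\in\Omega}\sum_{t\in T}q(\omega,t)\,v(\omega,t)
&&&&\text{(2a)}\\
\text{s.t.}\quad
&\sum_{t\in T}q(\omega,t)=\mu_0(\omega)
&&\forall\,\omega\in\Omega,
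&&\text{(2b)}\\
&\sum_{\omega\in\Omega}q(\omega,t)\,\bigl[w(\omega,t)-w(\omega,t')\bigr]\ge0
&&\forall\,t,t'\in T.
&&\text{(2c)}
\end{aligned}
$$

We use one external result. A rational LP can be tested for feasibility, and solved exactly when it has an optimum, in time polynomial in its bit length (Khachiyan, 1979).

**Theorem 1 (Exact LP for CVaR persuasion; Chen, 2026, Theorem 1).** *An optimal IC scheme exists and can be read off from any optimal solution of LP (2). This LP has $mL\le nm^2$ nonnegative joint-mass variables and at most $m+L^2\le m+n^2m^2$ other constraints. An optimal scheme can therefore be computed in time polynomial in $n$, $m$, and the input bit length.*

*Proof.* Take an IC scheme. By Lemma 1, each recommendation $a_s$ extends to a pair $t_s\in T$ that maximizes $\mathbb E_{\mu_s}[w(\omega,\cdot)]$. Let $q$ be the joint law of $(\omega,t_s)$. Then (2a) is the value of the scheme, (2b) holds, and the left side of (2c) equals

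$$
\sum_{s:\,t_s=t}\Pr(s)\ \mathbb E_{\mu_s}\bigl[w(\omega,t)-w(\omega,t')\bigr]\ \ge\ 0 .
$$

Conversely, take a feasible $q$. In state $\omega$, send the signal $t=(a,b)$ with probability $q(\omega,t)/\mu_0(\omega)$, and recommend $a$. By (2b) this is a scheme, and its value is (2a). The posterior $\mu_t$ is proportional to $q(\cdot,t)$, so (2c) says that $t$ maximizes $\mathbb E_{\mu_t}[w(\omega,\cdot)]$. By Lemma 1, the scheme is IC.

The LP is feasible, since revealing nothing and recommending a best response is IC. Its feasible set is compact, so it has an optimum, which the two conversions show to be an optimal scheme. The size bounds are visible in (2). Each coefficient takes a constant number of arithmetic operations and comparisons on the input, so Khachiyan's theorem gives the running time. ∎

The reduction also explains why recommending actions alone can fail. Two signals may lead to the same action but to different thresholds. They then induce different decisions in $T$, and the classical principle does not allow them to be merged. Appendix A gives an example.

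## 4 Polyhedral Preferences and Incentive Margins

The proof of Theorem 1 uses CVaR only through Lemma 1. Suppose instead that

$$
\rho(\mu,a)=\max_{b\in\mathcal L_a}\mathbb E_\mu[w(\omega,a,b)]
\tag{3}
$$

for arbitrary nonempty finite sets $\mathcal L_a$ and a rational table $w$ given in the input. These are Chen's explicit polyhedral preferences. With $T$ and $L$ defined from these sets, the conclusion of Lemma 1 is immediate. The same proof therefore gives Chen's Theorem 2, the exact LP for this class.

A small change to the LP gives more. Say that a scheme has *margin $\gamma$* if $\rho(\mu_s,a_s)\ge\rho(\mu_s,a')+\gamma$ for every signal $s$ and every $a'\ne a_s$.

**Proposition 1 (Exact optimization with a margin).** *For preferences of the form (3) and rational $\gamma\ge0$, one can compute in polynomial time a best scheme of margin $\gamma$, or determine that no scheme has that margin. The LP has $mL$ nonnegative variables and $m+L^2-\sum_a|\mathcal L_a|^2$ other constraints.*

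The proof is in Appendix B.

At $\gamma=0$, this shows that the constraints comparing two thresholds of the same action can be deleted from (2).

For $\gamma>0$, Chen's Theorem 5 reaches the same benchmark value by discretization, with a smaller guaranteed margin. For CVaR with fixed $r$ and normalized payoffs, it takes time $m^{O(\log(mn)/\gamma^2)}\operatorname{poly}(m,n)$. Proposition 1 keeps the full margin and takes polynomial time. Chen's discretization also applies to preferences outside the listed class (3), which we do not treat.

## 5 Conclusion

Persuasion of a CVaR receiver with $m$ states and $n$ actions is classical persuasion with at most $nm$ actions. Under this identification, the active-facet revelation principle is the usual revelation principle, and the exact LP is the usual obedience LP. The one fact needed about CVaR is that an optimal threshold can be found among the payoffs.

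## Appendix A: A Three-State Example

This example is not used in any proof. Let $r=1/2$. A safe action pays $0$ in all three states, and a risky action pays $(-1,0,1)$. The table gives the expected value of $w$ for the risky action at each threshold $b$.

| $b$ | $w(\cdot,\text{risky},b)$ | at $\mu=(0,1,0)$ | at $\mu'=(\tfrac14,0,\tfrac34)$ | at $(\mu+\mu')/2$ |
|---|---|---|---|---|
| $-1$ | $(-1,-1,-1)$ | $-1$ | $-1$ | $-1$ |
| $0$ | $(-2,0,0)$ | $0$ | $-1/2$ | $-1/4$ |
| $1$ | $(-3,-1,1)$ | $-1$ | $0$ | $-1/2$ |

The risky action is a best response at $\mu$ with threshold $0$, and at $\mu'$ with threshold $1$. At the midpoint its CVaR is $-1/4$, so the safe action is strictly better.

## Appendix B: Proof of Proposition 1

By (3), the inequalities $\rho(\mu,a)\ge\rho(\mu,a')+\gamma$ hold for all $a'\ne a$ if and only if some $t=(a,b)\in T$ satisfies

$$
\mathbb E_\mu\bigl[w(\omega,t)-w(\omega,t')-\gamma\bigr]\ge0
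\qquad\text{for all }t'=(a',b')\in T\text{ with }a'\ne a.
\tag{4}
$$

For the forward direction, choose $b$ attaining the maximum in (3). For the reverse, use $\rho(\mu,a)\ge\mathbb E_\mu[w(\omega,t)]$ and choose $b'$ attaining $\rho(\mu,a')$.

In LP (2), replace (2c) by

$$
\sum_{\omega\in\Omega}q(\omega,t)\,\bigl[w(\omega,t)-w(\omega,t')-\gamma\bigr]\ge0
\qquad\text{for all }t,t'\in T\text{ with different actions}.
\tag{5}
$$

There are $L^2-\sum_a|\mathcal L_a|^2$ such constraints.

Given a scheme of margin $\gamma$, extend each $a_s$ to a pair $t_s$ satisfying (4) at $\mu_s$, and let $q$ be the law of $(\omega,t_s)$. Then (2b) holds. Multiplying (4) by $\Pr(s)$ and summing over the signals with $t_s=t$ gives (5).

Conversely, a feasible $q$ defines a scheme as in the proof of Theorem 1. Dividing (5) by the probability of signal $t$ gives (4) at $\mu_t$, so this scheme has margin $\gamma$.

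Both conversions preserve value, and the feasible set is compact. Thus the LP is infeasible exactly when no scheme has margin $\gamma$, and otherwise its optimum yields a best such scheme. Khachiyan's theorem gives the running time. ∎
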